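\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[a4paper,text={17cm,25cm},centering]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\app}[1]{\refstepcounter{section}\section*{Appendix \thesection: #1}}
\allowdisplaybreaks

\begin{document}

\title{Nonstationary Time Series Models with Distinct Indices:\\ A Global Theory of Robust Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies M-estimation of a regression that adds nonlinear functions of several different linear combinations of a unit root vector to a function of trending stationary regressors. The loss is convex but need not be differentiable, and integrable, sigmoid, kinked and power-like links may occur together. We prove that the global minimizer of the nonconvex objective is consistent and derive its joint limit distribution. The rates are determined by the tails of the links and fall into five regimes, with the classical integrable and homogeneous cases at the two ends. Each integrable link has its own local time, and its parameters are estimated as well as if the rest of the model were known. This removes the common-index restriction of earlier work. Chi-squared tests follow that require no estimate of a rate or a local time.

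\medskip
\noindent{\bf Key words}: Additive index model, global consistency, local time, robust estimation, unit root process

\medskip
\noindent{\bf JEL classification}: C13, C22
\end{abstract}

\section{Introduction}

An economic variable may respond to several stochastic trends at once, and in different ways. One response may be linear, another may saturate, and a third may matter only while a spread is close to zero. Index structures describe such responses with few parameters, and robust losses protect their estimation against heavy-tailed errors.

We consider regressors
\begin{equation}\label{reg}
x_t=x_{t-1}+w_t\in\R^d,\qquad z_t=h(t/n,v_t),
\end{equation}
where $w_t$ is a linear process and $v_t$ is stationary, and the model
\begin{equation}\label{model}
y_t=\sum_{j=1}^p g_j(x_t^\top\omega_j^0,\lambda_j^0)+g_0(z_t,\beta^0)+e_t,\qquad t=1,\dots,n.
\end{equation}
The functions $g_j$ are known. The unknowns are the directions $\omega_j$, which are unit vectors, the shape parameters $\lambda_j\in\R^{k_j}$, and $\beta$. A term $g(x_t^\top\theta)$ corresponds to $g_j(u,\lambda)=g(\lambda u)$ and $\theta=\lambda\omega$. The vector $\lambda_j$ may also contain amplitudes and locations. Write $\vt_j=(\omega_j,\lambda_j)$, $\vt=(\vt_1,\dots,\vt_p,\beta)$ and $f(x,\vt)=\sum_{j=1}^pg_j(x^\top\omega_j,\lambda_j)$. The estimator minimizes
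\begin{equation}\label{obj}
L_n(\vt)=\sum_{t=1}^n\rho\big(y_t-f(x_t,\vt)-g_0(z_t,\beta)\big)
\end{equation}
for a convex $\rho$, such as the squared, absolute, $L_q$, Huber, quantile or expectile loss.

Dong, Gao, Peng and Tu (2021), henceforth DGPT, introduce this problem with one nonstationary index. Their Theorems 3.1 and 3.2 treat an exactly homogeneous ($H$-regular) link and an integrable ($I$-regular) link, respectively. The distribution-function links in their application belong to neither class. The closest later work is Dong, Gao, Peng and Tu (2023); see also Dong, Zhou and Tu (2025). The 2023 paper allows several links under a Lipschitz loss, but they must be all $H$-regular or all $I$-regular. In the second case they must share a single index, and the authors describe distinct indices as a technical bottleneck (see their Assumption 3.4 and its discussion).

Dual rates for an integrated index, and the rotation that reveals them, go back to Park and Phillips (2000). Chang and Park (2003) study least squares in a simple neural network model. Dong, Gao and Tj\o stheim (2016) combine one unknown integrable link with a linear or homogeneous term. Chang, Park and Phillips (2001) obtain asymptotic orthogonality between additive components, each of which has an observed scalar argument. For a scalar integrated regressor see also Park and Phillips (2001), Chan and Wang (2015), Uematsu (2019) and Wang (2026).

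The main difficulty in \eqref{obj} is global. The function $L_n$ is not convex in $\vt$, so convexity of a local quadratic approximation, which is used in DGPT, does not locate its minimizer. An integrable link affects only about $\sqrt n$ observations, and which observations these are changes when $\omega_j$ moves by order $n^{-1/2}$. This weak signal must be separated from errors in the other components, which may be much larger. We separate it by using the randomness of a few lagged innovations to examine the regression function on a ball around each observation. On that ball, finite differences remove the other ridge functions exactly, whatever their size. Differencing is a classical tool for identifying ridge functions (Diaconis and Shahshahani, 1984; Buhmann and Pinkus, 1999). The use of recent innovations is in the spirit of the small-ball method of Simchowitz et al.\ (2018).

The contributions are as follows. (i) We obtain the joint limit theory for any fixed number of distinct indices, with integrable, sigmoid, kinked and growing links in one model. (ii) The theory holds for the global minimizer, with no preliminary estimator. (iii) We determine the rates for links between the integrable and homogeneous classes, including two regimes with logarithmic factors, and show that they cannot be improved under Gaussian errors. (iv) We give feasible chi-squared tests.

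Section 2 states the assumptions, Section 3 the results, and Section 4 concludes. Appendix A contains preliminaries, Appendix B the lemmas on the regressors, and Appendix C the main proofs.

\section{Assumptions for the global M--estimator}

Let $\lambda_j$ range over a compact box $\Lambda_j$ and $\beta$ over a compact convex set $\mathcal B$, with the true values in the interiors. The parameter space $\Theta$ is a closed subset of the product of these sets and the unit spheres, and it contains a neighbourhood of $\vt^0$. The M-estimator is any $\widehat\vt\in\Theta$ with
\begin{equation}\label{est}
L_n(\widehat\vt)\le\min_{\vt\in\Theta}L_n(\vt)+o_P(1).
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants that may change. We fix $P_j$ so that $(\omega_j^0,P_j)$ is orthogonal, and put $u_{jt}=x_t^\top\omega_j^0$. Terms involving $P_j$ are absent if $d=1$.

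\medskip\noindent{\bf Assumption A}
\begin{enumerate}[({A.}1)]
\item \emph{The vectors $\eta_t\in\R^d$, $t\in\mathbb Z$, are iid with mean zero and identity covariance. Their characteristic function satisfies $|\varphi(u)|\le C\|u\|^{-c}$.}
\item \emph{$w_t=\sum_{k\ge0}A_k\eta_{t-k}$, where $\sum_k\|A_k\|<\infty$ and $A=\sum_kA_k$ is nonsingular.}
\end{enumerate}

\noindent{\bf Assumption B}
\begin{enumerate}[({B.}1)]
\item \emph{$v_t=q(\eta_t,\dots,\eta_{t-d_0+1};\tilde v_t)$, where $\{\tilde v_t\}$ is stationary, ergodic and independent of $\{\eta_t\}$. The sequence $\{\eta_t\}_{t\ge1}$ is independent of $(x_0,\{\tilde v_t\},\{\eta_t\}_{t\le0})$.}
\item \emph{For $r\in[0,1]$ and $\beta$ in an open set containing $\mathcal B$, the function $g_0(h(r,v),\beta)$ and its $\beta$-gradient $\dot g_0$ are continuous in $(r,\beta)$. For some $G$ with $\E G(v_1)^8<\infty$,}
\[
\|\dot g_0(h(r,v),\beta)\|\le G(v),\qquad \|\dot g_0(h(r,v),\beta)-\dot g_0(h(r,v),\beta^0)\|\le G(v)\|\beta-\beta^0\|^c .
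\]
\end{enumerate}

The integrability condition on $\varphi$ in DGPT implies the decay in (A.1), because $\varphi$ is Lipschitz. Their fourth moment of $\eta_t$ and their mixing rate for $\tilde v_t$ are not needed. Let $\mu(r)$ and $\Sigma(r)$ be the mean and the second moment matrix of $\dot g_0(h(r,v_1),\beta^0)$.

\medskip\noindent{\bf Assumption C}
\begin{enumerate}[({C.}1)]
\item \emph{$\rho$ is convex on $\R$, and $\psi$ is a selection of its subgradient.}
\item \emph{There is a filtration $\{\F_t\}$ such that $(e_t,x_{t+1},v_{t+1})$ is $\F_t$-measurable. Write $\E_{t-1}=\E(\cdot|\F_{t-1})$. For constants $a_1,a_2>0$ and a nonrandom $\epsilon(s)$ that tends to zero as $s\to0$, almost surely,}
\begin{gather*}
\E_{t-1}\psi(e_t)=0,\qquad \E_{t-1}\psi^2(e_t)=a_1,\qquad \E_{t-1}\psi^4(e_t\pm1)\le C,\\
|\E_{t-1}\psi(e_t+s)-a_2s|\le|s|\epsilon(s)\quad(|s|\le1).
\end{gather*}
\item \emph{For some fixed $\ell$, $\{\eta_s\}_{s>t+\ell}$ is independent of $\F_t$. Moreover,}
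\[
n^{-1/2}\Big(\sum_{t\le nr}\psi(e_t),\ \sum_{t\le nr}\psi(e_t)\dot g_0(z_t,\beta^0),\ x_{[nr]}\Big)\Rightarrow(U(r),V(r),B(r)),
\]
\emph{a continuous centred Gaussian process with independent increments.}
\end{enumerate}

Here $B$ is a Brownian motion with covariance $AA^\top$, and it may be correlated with $U$. The last part of (C.2) gives a meaning to $a_2=\E_{t-1}\rho''(e_t)$ without generalized functions. For the absolute, Huber and quantile losses, (C.2) requires no moment of $e_t$. The martingale invariance principle gives (C.3) when, for example, $(e_t,\eta_{t+1})$ is iid and independent of $(x_0,\{\tilde v_t\})$.

The links are classified through their derivatives. We use the convention $(1+|u|)^{-\infty}=0$.

\begin{defn}\label{def}
A function $s(u,\lambda)$ is \emph{regular of order} $\kappa\in\{-\infty\}\cup[-1/2,\infty)$ at $\lambda^0$ if the following hold.
\begin{enumerate}[(i)]
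\item If $\kappa=-\infty$, then $s(\cdot,\lambda^0)$ is square integrable. Otherwise $s(u,\lambda^0)/|u|^\kappa\to s^\pm$ as $u\to\pm\infty$, with $(s^+,s^-)\ne0$.
\item For all small $\delta>0$, all $u$, and $|b|+\|\lambda-\lambda^0\|\le\delta$,
\[
|s(u,\lambda)|\le C(1+|u|)^{\kappa\vee0},\qquad
|s(u+b,\lambda)-s(u,\lambda^0)|\le C\delta^c(1+|u|)^\kappa+k_\delta(u),
\]
where $\int k_\delta^2\le C\delta^{2c}$.
\end{enumerate}
We call $s$ \emph{concentrated} if $\kappa\le-1/2$ and \emph{diffuse} otherwise.
\end{defn}

The term $k_\delta$ permits jumps in $s$, and therefore kinks in the link.

\medskip\noindent{\bf Assumption D}
\begin{enumerate}[({D.}1)]
\item \emph{For $1\le j\le p$, $g_j$ is continuous and $g_j(\cdot,\lambda_j^0)$ is not constant. Along every line parallel to an axis, $g_j$ is absolutely continuous, with derivatives $s_{j0}=\partial g_j/\partial u$ and $s_{ji}=\partial g_j/\partial\lambda_{ji}$, $1\le i\le k_j$. These scores are bounded by $C(1+|u|)^C$ on $\R\times\Lambda_j$, and $s_{ji}$ is regular of order $\kappa_{ji}$ at $\lambda_j^0$ for $0\le i\le k_j$.}
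\item \emph{Each link is of one of two kinds.}

\emph{(a) Slow: $|g_j(u,\lambda)|\le C\log(2+|u|)$; $\sup_\lambda|s_{j0}(u,\lambda)|$ is bounded and tends to zero as $|u|\to\infty$; and all $\kappa_{ji}\le0$.}

\emph{(b) Growing, of degree $\nu_j>0$: uniformly on $\Lambda_j$,}
\[
|s_{j0}(u,\lambda)|\le C(1+|u|)^{\nu_j-1},\qquad g_j(u,\lambda)/|u|^{\nu_j}\to\gamma_j^\pm(\lambda)\quad(u\to\pm\infty).
\]
\emph{The functions $\gamma_j^\pm$ are continuously differentiable near $\lambda_j^0$ and not both zero at $\lambda_j^0$. Uniformly near $\lambda_j^0$, $s_{j0}/|u|^{\nu_j-1}\to\pm\nu_j\gamma_j^\pm$ and $s_{ji}/|u|^{\nu_j}\to\partial\gamma_j^\pm/\partial\lambda_{ji}$, and $\kappa_{ji}=\nu_j$ for $i\ge1$.}
\item \emph{Call a link flat if it is slow or has degree $\nu_j<1$. If $g_j$ is flat and $k\ne j$, then either $\omega_k^0\ne\pm\omega_j^0$, or $g_k(\cdot,\lambda)$ is a polynomial for every $\lambda$.}
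\end{enumerate}

Integrable links known to share an index can be merged into one link, so (D.3) does not exclude them. A slow link has $\kappa_{j0}=-\infty$, since a finite order would force growth like $|u|^{1/2}$ or faster. Hence a link with any concentrated score is flat, and its score $s_{j0}$ is concentrated.

Write $s_{ji}(u)=s_{ji}(u,\lambda_j^0)$. For $b\in\R^d$ put $\pi_{j0}(b)=P_j^\top b$, and $\pi_{ji}(b)=1$ for $i\ge1$. In an expression $c^\pm|u|^\kappa$, the sign is that of $u$. Let $\Xi(b)$ stack the vectors
\[
s_{ji}^\pm\,|b^\top\omega_j^0|^{\kappa_{ji}}\,\pi_{ji}(b)
\]
over all diffuse scores. Let $F_\nu(b,\vt)=\sum_{j:\nu_j=\nu}\gamma_j^\pm(\lambda_j)|b^\top\omega_j|^\nu$ be the leading part of the links of degree $\nu$. For two concentrated scores define
\[
Q(s,\tilde s)=\begin{cases}\int s(u)\tilde s(u)\,du,&\text{both of order }-\infty,\\
\frac12(s^+\tilde s^++s^-\tilde s^-),&\text{both of order }-1/2,\\
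0,&\text{otherwise.}\end{cases}
\]

\noindent{\bf Assumption E}
\begin{enumerate}[({E.}1)]
\item \emph{Let $\vt\in\Theta$. If $f(\cdot,\vt)-f(\cdot,\vt^0)$ is constant, then $\vt_j=\vt_j^0$ for all $j$. If $F_\nu(\cdot,\vt)=F_\nu(\cdot,\vt^0)$, then $\vt_j=\vt_j^0$ for all links of degree $\nu$. If $g_0(h(r,v_1),\beta)=g_0(h(r,v_1),\beta^0)$ a.s.\ for every $r$, then $\beta=\beta^0$.}
\item \emph{If $a^\top\Xi(b)+\tilde a^\top\dot g_0(h(r,v_1),\beta^0)=0$ a.s.\ for almost every $(b,r)$, then $(a,\tilde a)=0$. For each $j$, the matrix $(Q(s_{ji},s_{ji'}))$ over the concentrated scores with $i,i'\ge1$ is nonsingular.}
\end{enumerate}

These are identification and rank conditions. DGPT state no identification condition, but one is unavoidable. For the normal density link in their design (M2), $\theta$ and $-\theta$ give the same objective. The other main additions to their setting are the compactness of $\Theta$, the envelope in (B.2), and the independence of future innovations from $x_0$ and $\F_t$. The invariance principle in (C.3) concerns $\dot g_0$ rather than $z_t$, since $\dot g_0$ is what enters the score.

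\section{Asymptotic theory}

All rates are expressed through
\[
N_n(\kappa)=\begin{cases}n^{1/4},&\kappa=-\infty,\\ n^{1/4}(\log n)^{1/2},&\kappa=-1/2,\\ n^{(1+\kappa)/2},&\kappa>-1/2.\end{cases}
\]
The normalized parameter $\alpha(\vt)$ and the normalized gradient $\xi_{nt}$ have the following matching entries:
\[
\begin{array}{lccc}
\alpha(\vt):&\sqrt n\,N_n(\kappa_{j0})P_j^\top\omega_j,&N_n(\kappa_{ji})(\lambda_{ji}-\lambda_{ji}^0),&\sqrt n(\beta-\beta^0),\\[2mm]
\xi_{nt}:&\dfrac{s_{j0}(u_{jt})P_j^\top x_t}{\sqrt n\,N_n(\kappa_{j0})},&\dfrac{s_{ji}(u_{jt})}{N_n(\kappa_{ji})},&\dfrac{\dot g_0(z_t,\beta^0)}{\sqrt n}.
\end{array}
\]
Arrange them in blocks $0,1,\dots,p$. Block $j\ge1$, which may be empty, contains the entries of link $j$ with concentrated scores. Block $0$ contains all entries with diffuse scores, followed by those for $\beta$. Put
\[
S_n=\sum_{t=1}^n\psi(e_t)\xi_{nt},\qquad H_n=\sum_{t=1}^n\xi_{nt}\xi_{nt}^\top .
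\]
Let $\mathcal L_j(r)=\lim_{\eps\to0}(2\eps)^{-1}\int_0^rI(|B(s)^\top\omega_j^0|<\eps)\,ds$ be the local time of the $j$th index. Define
\begin{align*}
M_0&=\int_0^1\begin{pmatrix}\Xi(B(r))\Xi(B(r))^\top&\Xi(B(r))\mu(r)^\top\\ \mu(r)\Xi(B(r))^\top&\Sigma(r)\end{pmatrix}dr,\qquad
Z_0=\begin{pmatrix}\int_0^1\Xi(B)\,dU\\V(1)\end{pmatrix},\\
M_j&=\Big(Q(s_{ji},s_{ji'})\int_0^1\pi_{ji}(B)\pi_{ji'}(B)^\top d\mathcal L_j\Big)_{i,i'},\qquad 1\le j\le p,
\end{align*}
where $i,i'$ run over the concentrated scores of link $j$.

\begin{theo}\label{main}
Under Assumptions A--E, the matrices $M_0,\dots,M_p$ are almost surely positive definite. Every estimator satisfying \eqref{est} is consistent, and
\begin{equation}\label{lim}
\alpha(\widehat\vt)=\frac1{a_2}H_n^{-1}S_n+o_P(1)\ \to_D\ \frac1{a_2}
\begin{pmatrix}M_0^{-1}Z_0\\ \sqrt{a_1}\,M_1^{-1/2}\mathcal N_1\\ \vdots\\ \sqrt{a_1}\,M_p^{-1/2}\mathcal N_p\end{pmatrix},
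\end{equation}
where $\mathcal N_1,\dots,\mathcal N_p$ are standard normal vectors, independent of each other and of $(U,V,B)$.
\end{theo}

{\bf Remark}. (1) The limit of block $j\ge1$ involves only link $j$. It is the limit that would be obtained if all other links and $\beta^0$ were known. This is so even though the indices are correlated and other links may be larger by powers of $n$.

(2) For $p=1$ and $g_1(u,\lambda)=g(\lambda u)$, the change of coordinates $\theta=\lambda\omega$ gives the limits of DGPT. A homogeneous $g$ has only block $0$ and gives their Theorem 3.1, in which $\dot g_1$ should be squared in $A_1$ and $A_2$ inverted in the Schur complement. An integrable $g$ has only $\beta$ in block $0$ and gives their Theorem 3.2.

(3) The rates cannot be improved. Let the errors be iid normal and independent of the regressors, and let $\vt^n\to\vt^0$ be such that $\alpha(\vt^n)$ is a unit coordinate vector. By Lemmas \ref{lin} and \ref{joint}, the two vectors of conditional means of $(y_t)$ are at distance $O_P(1)$. No test can then separate $\vt^0$ from $\vt^n$ with vanishing error probabilities. Hence no estimator of that entry of $\alpha$ has error $o_P(1)$ under both. $\Box$

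\medskip
The next result gives the rates in the parametrization of DGPT.

\begin{cor}\label{rates}
Let link $j$ be $g(x_t^\top\theta)$ with $\theta^0\ne0$, so that $g_j(u,\lambda)=g(\lambda u)$ and $\Lambda_j=[0,K]$. Let $g$ be continuous, nonconstant, and twice continuously differentiable outside a finite set. Suppose that for some $\kappa\in\R$, $|\ddot g(u)|\le C(1+|u|)^{\kappa-1}$ and $\dot g(u)/|u|^\kappa$ has finite limits at $\pm\infty$, not both zero if $\kappa\ge-3/2$. Then this link satisfies (D.1) and (D.2), and its rates in Theorem \ref{main} are as follows.
\begin{center}\upshape
\begin{tabular}{llll}\toprule
Tail exponent&Length $\|\theta\|$&Direction $\theta/\|\theta\|$&Examples of $g$\\\midrule
$\kappa<-3/2$&$n^{1/4}$&$n^{3/4}$&$e^{-u^2}$, $\Phi(u)$, $\arctan u$\\
$\kappa=-3/2$&$n^{1/4}(\log n)^{1/2}$&$n^{3/4}$&$(1+u^2)^{-1/4}$\\
$-3/2<\kappa<-1/2$&$n^{1+\kappa/2}$&$n^{3/4}$&$\sinh^{-1}u$\\
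$\kappa=-1/2$&$n^{3/4}$&$n^{3/4}(\log n)^{1/2}$&$(1+u^2)^{1/4}$\\
$\kappa>-1/2$&$n^{1+\kappa/2}$&$n^{1+\kappa/2}$&$u$, $u^3$, $\max(u,0)$\\\bottomrule
\end{tabular}
\end{center}
The first row also holds for every nonconstant link in the $I$-regular class of DGPT (their Assumption D.2) with $\int u^2|\ddot g(u)|\,du<\infty$.
\end{cor}

Length and direction thus change regime at different exponents. For $g(u)=\sinh^{-1}u$, the direction has rate $n^{3/4}$ and a mixed normal limit. The length has rate $\sqrt n$, and its limit involves a stochastic integral and interacts with $\widehat\beta$.

\medskip\noindent{\bf Examples}. (a) Let $g_j(u,\lambda)=\sum_i\lambda_ig_{ji}(u)$ with $\lambda_j^0\ne0$. Suppose that for each $j$ the $g_{ji}$ are linearly independent $C^2$ functions that are integrable together with their first two derivatives. The directions have rate $n^{3/4}$ and the coefficients rate $n^{1/4}$. For $p=1$ this is the form of the $I$-regular model of Dong et al.\ (2023). Theorem \ref{main} covers every $p$.

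(b) Let $g_j(u,\lambda)=\lambda_1\Phi(\lambda_2+\lambda_3u)$ with $\lambda_1^0\lambda_3^0\ne0$, where $\Phi$ is the normal or logistic distribution function. This is a neural network with $p$ hidden units. Directions have rate $n^{3/4}$, output weights rate $n^{1/2}$, and slopes and biases rate $n^{1/4}$. For (E.1), $\Theta$ must exclude relabellings and sign changes of the true units.

\medskip
For inference, let $\widehat e_t$ be the residuals, put $b_n=n^{-1/6}$, and define
\[
\widehat a_1=\frac1n\sum_{t=1}^n\psi^2(\widehat e_t),\qquad
\widehat a_2=\frac1{2nb_n}\sum_{t=1}^n[\psi(\widehat e_t+b_n)-\psi(\widehat e_t-b_n)].
\]

\begin{cor}\label{test}
Under Assumptions A--E, $\widehat a_1\to_Pa_1$ and $\widehat a_2\to_Pa_2$. Let $\Theta_0\subset\Theta$ fix at their true values some directions $\omega_j$ and some coordinates $\lambda_{ji}$, all with concentrated scores. Let $k$ be the number of restrictions, a direction counting as $d-1$. Then
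\[
\frac{2\widehat a_2}{\widehat a_1}\Big(\min_{\Theta_0}L_n-\min_\Theta L_n\Big)\to_D\chi^2_k .
\]
\end{cor}

Inverting this test gives a confidence region for the direction of any slow link. No correction is needed for correlation between $U$ and $B$.

\section{Conclusion}

Robust estimation of additive index models with unit root regressors requires neither a common index nor a common type of link. The global M-estimator is consistent, and its limit separates into one block of stochastic integrals and one mixed normal block for each index with concentrated scores. The results assume fixed dimensions, known links, regressors that are not cointegrated, and martingale difference scores. Relaxing these conditions and studying finite-sample performance are left for further work.

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability} 18, 1848--1869.

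Buhmann, M. D. and Pinkus, A. (1999). Identifying linear combinations of ridge functions. \emph{Advances in Applied Mathematics} 22, 103--118.

Chan, N. and Wang, Q. (2015). Nonlinear regressions with nonstationary time series. \emph{Journal of Econometrics} 185, 182--195.

Chang, Y. and Park, J. Y. (2003). Index models with integrated time series. \emph{Journal of Econometrics} 114, 73--106.

Chang, Y., Park, J. Y. and Phillips, P. C. B. (2001). Nonlinear econometric models with cointegrated and deterministically trending regressors. \emph{Econometrics Journal} 4, 1--36.

Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing} 5, 175--191.

Dong, C., Gao, J., Peng, B. and Tu, Y. (2021). Multiple-index nonstationary time series models: Robust estimation theory and practice. arXiv:2111.02023.

Dong, C., Gao, J., Peng, B. and Tu, Y. (2023). Robust M-estimation for additive single-index cointegrating time series models. arXiv:2301.06631.

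Dong, C., Gao, J. and Tj\o stheim, D. (2016). Estimation for single-index and partially linear single-index integrated models. \emph{Annals of Statistics} 44, 425--453.

Dong, C., Zhou, C. and Tu, Y. (2025). Robust M estimation for additive single-index cointegrating time series models (in Chinese). \emph{Scientia Sinica Mathematica}, doi:10.1360/SSM-2024-0187.

Jacod, J. (1997). On continuous conditional Gaussian martingales and stable convergence in law. \emph{S\'eminaire de Probabilit\'es} XXXI, 232--246.

Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. \emph{Annals of Probability} 32, 1771--1795.

Park, J. Y. and Phillips, P. C. B. (2000). Nonstationary binary choice. \emph{Econometrica} 68, 1249--1280.

Park, J. Y. and Phillips, P. C. B. (2001). Nonlinear regressions with integrated time series. \emph{Econometrica} 69, 117--161.

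P\"otscher, B. M. (2013). On the order of magnitude of sums of negative powers of integrated processes. \emph{Econometric Theory} 29, 642--658.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. \emph{Proceedings of the 31st Conference on Learning Theory}.

Uematsu, Y. (2019). Nonstationary nonlinear quantile regression. \emph{Econometric Reviews} 38, 386--416.

Wang, Q. (2026). Limit theorems for a class of martingale arrays with applications in nonlinear cointegrating regression. arXiv:2608.10322.

Wang, Q. and Phillips, P. C. B. (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. \emph{Econometric Theory} 25, 710--738.

}

\appendix
\small

\app{Preliminaries on martingales, ridge functions and Brownian paths}

We abbreviate ``with probability approaching one'' to w.p.a.1. Conditional expectations are computed from regular conditional distributions, so they are defined for all $\vt$ at once. We use Lenglart's inequality in this form: a sum of nonnegative adapted variables is $O_P(c_n)$ if the sum of their one-step conditional means is $O_P(c_n)$.

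\begin{lemma}\label{mart}
Let $X_t(\vt)$, $t\le n$, be adapted to a filtration $\{\mathcal A_t\}$, with $\vt$ in a nonrandom set $\Theta_n\subset\Theta$. Suppose that $|X_t(\vt)|\le Y_t$ and $|X_t(\vt)-X_t(\vt')|\le Y_t\|\vt-\vt'\|$, where $\sum_t[Y_t^2+\E(Y_t^2|\mathcal A_{t-1})]=O_P(n^K)$ for some $K$. Put $W(\vt)=\sum_t[X_t^2(\vt)+\E(X_t^2(\vt)|\mathcal A_{t-1})]$. Then w.p.a.1, for all $\vt\in\Theta_n$,
\[
\Big|\sum_t[X_t(\vt)-\E(X_t(\vt)|\mathcal A_{t-1})]\Big|\le C\sqrt{W(\vt)\log n}+1/n .
\]
\end{lemma}

\begin{proof}
Fix $\vt$, let $\bar X_t$ be the centred terms, and put $\bar W=\sum_t[\bar X_t^2+\E(\bar X_t^2|\mathcal A_{t-1})]\le3W$. Since $e^{x-x^2/2}\le1+x+x^2/2$, successive conditioning gives $\E\exp(a\sum\bar X_t-a^2\bar W/2)\le1$ for all real $a$. This yields the inequality of Bercu and Touati (2008),
\[
P\Big(\Big|\sum\bar X_t\Big|\ge x,\ \bar W\le y\Big)\le2e^{-x^2/(2y)}.
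\]
Apply it with $x=(C'y\log n)^{1/2}$, for all dyadic $y\in[n^{-4},n^{K+1}]$ and all points of an $n^{-K'}$-net of $\Theta_n$. The net has polynomial size, so the union bound tends to zero for large $C'$. For large $K'$, moving to the nearest net point changes both $\sum\bar X_t$ and $W^{1/2}$ by at most $n^{-2}$, w.p.a.1.
\end{proof}

The next lemma is deterministic. Define the local oscillation
\[
\mathcal O_R(x,\vt)=\inf_{a\in\R}\int_{\|y\|\le R}\big([f(x+y,\vt)-f(x+y,\vt^0)-a]^2\wedge1\big)\,dy .
\]
Call a nonempty set $\mathcal X\subset\R^d$ \emph{$(\eps,n)$-spread for $j$} if
\[
\sup_{x\in\mathcal X}|b+a^\top P_j^\top x/\sqrt n|\ge\eps(b^2+\|a\|^2)^{1/2}\qquad\text{for all }b\in\R,\ a\in\R^{d-1}.
\]

\begin{lemma}\label{ridge}
Let Assumptions D and (E.1) hold. For each $\eps>0$ there is $R$ with the following property, for every $n$ and $\vt\in\Theta$. Suppose that $\|\vt_k-\vt_k^0\|\le1/R$ for every growing link $k$, and that for every flat link $j$ the set
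\[
\mathcal X_j=\{x:\ |x^\top\omega_j^0|\le1,\ \mathcal O_R(x,\vt)\le1/R\}
\]
is $(\eps,n)$-spread for $j$. Then $\sum_{j\ \mathrm{flat}}(\sqrt n\|\omega_j-\omega_j^0\|+\|\lambda_j-\lambda_j^0\|)\le\eps$.
\end{lemma}

\begin{proof}
Write $\nabla_s\chi(u)=\chi(u+s)-\chi(u)$. We use the following fact. If $\chi$ is absolutely continuous, $\dot\chi(u)\to0$ as $|u|\to\infty$, and $\nabla_s^N\chi=0$ for all $s$, then $\chi$ is constant. Indeed, for $N\ge2$ the function $\nabla_s^{N-1}\chi$ is periodic and tends to zero, so it vanishes. Induction reduces the claim to $N=1$.

Suppose the lemma fails for $R=1,2,\dots$, with $n_R$, $\vt^R$ and sets $\mathcal X_j^R$. Along a subsequence $\vt^R\to\vt^*\in\Theta$, and $\vt_k^*=\vt_k^0$ for growing $k$. Fix a flat $j$. Let $K_j$ be the set of flat $k$ with $\omega_k^*=\sigma_k\omega_j^0$ for some $\sigma_k\in\{-1,1\}$.

Choose any $x^R\in\mathcal X_j^R$ and put $\tilde x^R=P_jP_j^\top x^R$. Since $\|\tilde x^R-x^R\|\le1$, there are constants $c_R$ such that
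\begin{equation}\label{meas}
f(\tilde x^R+y,\vt^R)-f(\tilde x^R+y,\vt^0)-c_R\to0
\end{equation}
in measure on bounded sets of $y$. The left side contains $2p$ ridge functions. Set aside the true link $j$ and the fitted links in $K_j$. By (D.3), each remaining one is a polynomial of bounded degree, or has a direction $\omega^R$ whose limit is not $\pm\omega_j^0$. For each of the latter, the vector
\[
\tau^R=\frac{\omega_j^0-(\omega_j^{0\top}\omega^R)\omega^R}{1-(\omega_j^{0\top}\omega^R)^2}
\]
is bounded for large $R$, is orthogonal to $\omega^R$, and satisfies $\omega_j^{0\top}\tau^R=1$.

Apply to \eqref{meas} the difference operators with steps $s\tau^R$. Then apply enough differences with step $s\omega_j^0$ to remove the polynomials and $c_R$. Let $N$ be the total number of differences. They annihilate all the remaining ridge functions, and they preserve local convergence in measure because the steps are bounded. Flat links are uniformly Lipschitz in $u$, so for $k\in K_j$ we may replace $y^\top\omega_k^R$ by $\sigma_ky^\top\omega_j^0$ at a cost $o(1)$. With $b_k^R=\omega_k^{R\top}\tilde x^R$ we obtain, for every $s$,
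\begin{equation}\label{diff}
\nabla_s^N\Big[\sum_{k\in K_j}g_k(b_k^R+\sigma_ku,\lambda_k^R)-g_j(u,\lambda_j^0)\Big]\to0
\end{equation}
in measure on bounded sets of $u$.

If $K_j$ were empty, the fact above would make $g_j(\cdot,\lambda_j^0)$ constant, contrary to (D.1). By (D.3) the sets $K_j$ are disjoint subsets of the flat indices. Hence $K_j=\{k(j)\}$ for a permutation $k(\cdot)$ of these indices. Write $k=k(j)$. If $|b_k^R|\to\infty$ along a subsequence, the differences of the $g_k$ term in \eqref{diff} tend to zero by flatness, and we reach the same contradiction. So $b_k^R$ is bounded, and each of its limit points $b$ makes
\begin{equation}\label{const}
g_k(b+\sigma_ku,\lambda_k^*)-g_j(u,\lambda_j^0)\quad\text{constant in }u.
\end{equation}
Only one value $b=b_j$ can satisfy \eqref{const}. Two values would make $s_{j0}(\cdot)$ periodic almost everywhere, and hence zero.

The points $x^R$ were arbitrary, so $\sup_{x\in\mathcal X_j^R}|\omega_k^{R\top}P_jP_j^\top x-b_j|\to0$. The spread property, with $a=\sqrt{n_R}P_j^\top\omega_k^R$ and $b=-b_j$, gives $b_j=0$ and $\sqrt{n_R}P_j^\top\omega_k^R\to0$. Summing \eqref{const} over $j$, with $u=x^\top\omega_j^0$, shows that $f(\cdot,\vt^*)-f(\cdot,\vt^0)$ is constant. By (E.1), $\vt_j^*=\vt_j^0$ for all $j$. Thus $k(j)=j$, $\lambda_j^R\to\lambda_j^0$ and $\sqrt{n_R}\|\omega_j^R-\omega_j^0\|\to0$ for flat $j$, which is a contradiction.
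\end{proof}

Fix any finite list of exponents $\kappa_1,\dots,\kappa_N$. Consider all functions of the forms
\begin{align*}
\phi(b)&=\sum_{i=1}^N(c_i^\pm+b^\top l_i^\pm)|b^\top\omega_i|^{\kappa_i},\\
\chi(r)&=c_0\,\E[g_0(h(r,v_1),\beta)-g_0(h(r,v_1),\beta^0)]+a^\top\mu(r),
\end{align*}
with arbitrary coefficients, unit vectors $\omega_i$, and $\beta\in\mathcal B$. The function $\phi$ is considered off the hyperplanes $b^\top\omega_i=0$. Call $r$ \emph{admissible} for $\phi$ if $B(r)$ lies on none of them.

\begin{lemma}\label{bm}
Under Assumptions A, B and D, the following hold almost surely.
\begin{enumerate}[(1)]
\item For all such $\phi$ and $\chi$ simultaneously, the admissible $r$ are dense in $[0,1]$, and if $\phi(B(r))=\chi(r)$ for all admissible $r$, then $\phi$ is constant.
\item The matrix $\Pi_j=\int_0^1(1,B^\top P_j)^\top(1,B^\top P_j)\,d\mathcal L_j$ is positive definite.
\item Lebesgue measure and the measures $d\mathcal L_j$, for flat $j$, are mutually singular.
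\end{enumerate}
\end{lemma}

\begin{proof}
(1) The values of $B$ at any $d$ distinct positive rationals are a.s.\ linearly independent. So every hyperplane through zero contains at most $d-1$ of the values at positive rationals, which proves density.

The pair $(\phi,\chi)$ depends in a $C^1$ way on a parameter of some finite dimension $K$. Fix distinct positive rationals $r_1,\dots,r_{K+1}$. Consider the tuples consisting of a parameter and points $b_1,\dots,b_{K+1}$ off its hyperplanes, with $\phi(b_i)=\chi(r_i)$ and $\dot\phi(b_i)\ne0$, where $\dot\phi$ is the gradient. By the implicit function theorem they lie in a $C^1$ manifold of dimension $(K+1)d-1$. Its projection on $(b_1,\dots,b_{K+1})$ is Lebesgue null, and so is a.s.\ avoided by $(B(r_1),\dots,B(r_{K+1}))$. Consequently, under the hypothesis of (1), $\dot\phi(B(r))=0$ for all but at most $K$ admissible rationals $r$.

For each nonempty open set $O$, the event that $\sqrt kB(1/k)\in O$ infinitely often has positive probability. It has probability one by Blumenthal's zero--one law. Using a countable base, a.s.\ every $b\in\R^d$ is a limit of $B(r_i)/\sqrt{r_i}$ along some rationals $r_i\downarrow0$.

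Now $\dot\phi$ is a sum of positively homogeneous functions of distinct degrees. Suppose it is not zero. Take its nonzero part of lowest degree, say $\kappa$, and a point $b$ off the hyperplanes where this part is nonzero. Then $r_i^{-\kappa/2}\dot\phi(B(r_i))$ has a nonzero limit, a contradiction. So $\phi$ is constant on each cone cut out by the hyperplanes. Every cone is visited at times tending to zero and $\chi$ is continuous, so each constant equals $\chi(0)$.

(2) Write $P_j^\top B=lB^\top\omega_j^0+\widetilde B$, where $l$ is a constant vector and $\widetilde B$ is a nondegenerate Brownian motion independent of $B^\top\omega_j^0$. On the support of $d\mathcal L_j$, which is infinite, $P_j^\top B=\widetilde B$. Condition on $B^\top\omega_j^0$ and choose $d$ positive points of this support. The values of $\widetilde B$ there are a.s.\ affinely independent. By continuity, no nonzero affine function of $P_j^\top B$ vanishes $d\mathcal L_j$-almost everywhere.

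(3) The measure $d\mathcal L_j$ has no atoms and is carried by the zero set of $B^\top\omega_j^0$, which is Lebesgue null. For flat $j\ne k$, the process $(B^\top\omega_j^0,B^\top\omega_k^0)$ is a nondegenerate planar Brownian motion, and so never returns to the origin.
\end{proof}

\app{Lemmas}

Assumptions A--E are in force from now on. Put $C_k=A_0+\dots+A_k$ and $\G_t=\sigma(x_0,\{\tilde v_s\}_{s},\{\eta_s\}_{s\le t})$. Then $x_t-\sum_{i=1}^tC_{t-i}\eta_i$ is $\G_0$-measurable. For a fixed $m\ge0$ let
\[
x_t^{(m)}=x_t-\sum_{k=0}^{m-1}C_k\eta_{t-k},
\]
which is $\G_{t-m}$-measurable for $t\ge m$. Finite variance gives $\max_{t\le n}\|x_t-x_t^{(m)}\|=o_P(\sqrt n)$. Truncating the filter in (A.2) and applying Doob's inequality to each omitted lag gives
\begin{equation}\label{bn}
\max_{t\le n}\Big\|x_t-A\sum_{s=1}^t\eta_s\Big\|=o_P(\sqrt n).
\end{equation}
In particular $\max_t\|x_t\|=O_P(\sqrt n)$. Also $\max_tG(v_t)=o_P(n^{1/8})$.

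The sequence $v_t$ is stationary and ergodic. Let $k(r,v,\beta)$ be continuous in $(r,\beta)$ and have an integrable envelope. The ergodic theorem, applied on a fine grid in $(r,\beta)$, gives
\begin{equation}\label{ulln}
\sup_{r\in[0,1],\,\beta\in\mathcal B}\Big\|\frac1n\sum_{t\le nr}k(t/n,v_t,\beta)-\int_0^r\E k(s,v_1,\beta)\,ds\Big\|\to_P0 .
\end{equation}

The first two lemmas follow the density and smoothing method of Jeganathan (2004) and Wang and Phillips (2009). We include proofs because we need kernels that vary with $n$. For the order of the sums at the critical exponent, see P\"otscher (2013). In both lemmas $u_t=\omega_j^{0\top}x_t^{(m)}$.

\begin{lemma}\label{dens}
(1) There is $t_0$ such that, for $s\ge t_0$ and $t-s\ge t_0$, the densities of $u_s$ and $(u_s,u_t)$ are bounded by $Cs^{-1/2}$ and $C[s(t-s)]^{-1/2}$. For $0<r<r'$, the density of $(u_{[nr]},u_{[nr']})/\sqrt n$ converges uniformly to that of $(B(r)^\top\omega_j^0,B(r')^\top\omega_j^0)$.

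(2) For each $R$ there is $m>d_0$ such that $\sum_{k=d_0}^{m-1}C_k\eta_k$ has a density bounded away from zero on the ball of radius $R$.
\end{lemma}

\begin{proof}
By (A.1), $|\varphi(u)|\le(1+\|u\|^2)^{-c}$ for all $u$. This follows from the covariance near zero, the decay at infinity, and $|\varphi|<1$ in between. Write $\omega=\omega_j^0$ and $\sigma=\|A^\top\omega\|$. Choose $k_0\ge m$ such that $\|(C_k-A)^\top\omega\|\le\sigma/8$ for $k\ge k_0$.

In $au_s+b(u_t-u_s)$, the coefficient of $\eta_i$ has norm at least $\sigma|b|/2$ for $s<i\le t-k_0$. For $1\le i\le s-k_0$ the coefficient is $aC_{s-i}^\top\omega+b(C_{t-i}-C_{s-i})^\top\omega$. Its norm is at least $\sigma|a-c_ib|/2$ for some real $c_i$, and at least $\sigma|a|/2$ if $|a|\ge|b|$.

Bound the joint characteristic function by the product of these factors. Integrate first in $a$, using H\"older's inequality for the $s-k_0$ factors, and then in $b$. Since $\int(1+a^2)^{-cN}da\le CN^{-1/2}$ for large $N$, Fourier inversion gives the bivariate bound. Taking $b=0$ gives the univariate bound.

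For $s=[nr]$ and $t=[nr']$, the characteristic function of the normalized pair is at most $[1+c(a^2+b^2)/n]^{-cn}$. It is therefore dominated by an integrable function for large $n$. It converges pointwise by \eqref{bn}, so the densities converge uniformly. In the same way, the density of $m^{-1/2}\sum_{k=d_0}^{m-1}C_k\eta_k$ converges uniformly to that of $N(0,AA^\top)$, which gives (2).
\end{proof}

A consequence is that, for $F\ge0$,
\begin{equation}\label{first}
\E\sum_{t=t_0}^nF(u_{jt})\le C\sqrt n\int F(u)\,du .
\end{equation}

\begin{lemma}\label{occ}
Let $K_n$ be uniformly bounded functions with $\sup_n\int|K_n|<\infty$, $\int K_n\to k$, and $\int_{|u|>\delta\sqrt n}|K_n|\to0$ for every $\delta>0$. For continuous $\pi$,
\[
n^{-1/2}\sum_{t\le nr}K_n(u_t)\,\pi(x_t^{(m)}/\sqrt n)\Rightarrow k\int_0^r\pi(B)\,d\mathcal L_j .
\]
This holds jointly with (C.3) and for finitely many choices of $(j,m,K_n,\pi)$.
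\end{lemma}

\begin{proof}
By separating positive and negative parts and passing to subsequences, we may take $K_n\ge0$. Let $p_\eps$ be the $N(0,\eps^2)$ density and put $F_n(x)=\sqrt nK_n(\sqrt nx)-kp_\eps(x)$. Consider the second moment of $n^{-1}\sum_{t\le nr}F_n(u_t/\sqrt n)$.

The first $t_0$ terms of the sum are $O(n^{-1/2})$. Pairs with $|t-s|<t_0$ contribute $O(n^{-1/2})$ to the second moment, by the univariate density bound. By Lemma \ref{dens} and dominated convergence, the contribution of the other pairs tends to
\[
2k^2\int_{0<s<s'<r}\ \iint p_{s,s'}(x,y)\,\varsigma_\eps(dx)\,\varsigma_\eps(dy)\ ds\,ds' .
\]
Here $\varsigma_\eps$ is the unit mass at zero minus $p_\eps(x)dx$, and $p_{s,s'}\le C[s(s'-s)]^{-1/2}$ is the limiting Gaussian density. This expression tends to zero as $\eps\to0$.

By continuous mapping, $n^{-1}\sum_{t\le nr}p_\eps(u_t/\sqrt n)$ converges, jointly with (C.3), to $\int_0^rp_\eps(B^\top\omega_j^0)\,ds$. This integral tends to $\mathcal L_j(r)$ as $\eps\to0$. We thus have joint finite-dimensional convergence for $\pi=1$. The processes are increasing and the limit is continuous, so the convergence is functional. A general $\pi$ follows because $\pi(x^{(m)}_{[n\cdot]}/\sqrt n)$ converges jointly in the uniform norm.
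\end{proof}

Define
\[
\Delta_{jt}(\vt)=g_j(x_t^\top\omega_j,\lambda_j)-g_j(u_{jt},\lambda_j^0),\qquad\Delta_{0t}(\vt)=g_0(z_t,\beta)-g_0(z_t,\beta^0).
\]
Put $\Delta_t=\sum_{j=0}^p\Delta_{jt}$ and $\Delta=(\Delta_t)_{t\le n}$. We use two distances from $\vt^0$:
\begin{align*}
d_n(\vt)&=\|\beta-\beta^0\|+\sum_{j=1}^p\big(\sqrt n\|\omega_j-\omega_j^0\|+\|\lambda_j-\lambda_j^0\|\big),\\
D_n(\vt)&=\|\beta-\beta^0\|+\sum_{j\ \mathrm{growing}}n^{\nu_j/2}\|\vt_j-\vt_j^0\|.
\end{align*}

\begin{lemma}\label{lin}
Let $n^{-1/2}\le\delta_n\to0$. There are $\F_{t-1}$-measurable $r_{nt}\ge0$ such that w.p.a.1
\[
|\Delta_t(\vt)-\alpha(\vt)^\top\xi_{nt}|\le\|\alpha(\vt)\|\,r_{nt}\qquad\text{for all }t\le n\text{ and }d_n(\vt)\le\delta_n .
\]
They satisfy $\sum_tr_{nt}^2=O_P(\delta_n^c)$ and $\max_t(\|\xi_{nt}\|+r_{nt})=O_P(n^{-1/4})$.
\end{lemma}

\begin{proof}
Put $b_t=x_t^\top(\omega_j-\omega_j^0)$. W.p.a.1, $|b_t|+\|\lambda_j-\lambda_j^0\|\le\delta_n^{1/2}$ for all the $t$ and $\vt$ in question. Since $\omega_j$ is a unit vector close to $\omega_j^0$,
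\[
|b_t|\le2\|P_j^\top\omega_j\|\|x_t\|,\qquad|b_t-\omega_j^\top P_jP_j^\top x_t|\le\delta_n\|P_j^\top\omega_j\|\|x_t\| .
\]
Let $\varrho_{ji}(u)$ be the smaller of $C(1+|u|)^{\kappa_{ji}\vee0}$ and the oscillation bound in Definition \ref{def}(ii) with $\delta=\delta_n^{1/2}$. Change one argument of $g_j$ at a time, and use (B.2) for $g_0$. This gives the inequality with
\[
r_{nt}=C\Big(1+\frac{\|x_t\|}{\sqrt n}\Big)\sum_{j,i}\frac{\varrho_{ji}(u_{jt})+\delta_n|s_{ji}(u_{jt})|}{N_n(\kappa_{ji})}+\frac{\delta_n^cG(v_t)}{\sqrt n}.
\]
For fixed $K$, Definition \ref{def} gives
\[
\sqrt n\int_{|u|\le K\sqrt n}(\varrho_{ji}^2+\delta_n^2s_{ji}^2)\,du\le C_K\delta_n^cN_n(\kappa_{ji})^2 .
\]
So \eqref{first} bounds $\sum_{t\ge t_0}r_{nt}^2$, and the terms with $t<t_0$ contribute $O_P(n^{-1/2})$. The bound on the maximum follows from $n^{(\kappa\vee0)/2}/N_n(\kappa)\le n^{-1/4}$ and $\max_tG(v_t)=o_P(n^{1/8})$.
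\end{proof}

\begin{lemma}\label{joint}
The matrix $M=\mathrm{diag}(M_0,\dots,M_p)$ is a.s.\ positive definite, and $(S_n,H_n)\to_D(Z,M)$. Here $Z$ has blocks $Z_0$ and $Z_j=\sqrt{a_1}M_j^{1/2}\mathcal N_j$, with $\mathcal N_j$ as in Theorem \ref{main}.
\end{lemma}

\begin{proof}
\emph{Positive definiteness.} Let $(a,\tilde a)$ be a null vector of $M_0$, and put $\phi=a^\top\Xi$. For almost every $r$,
\[
\phi(B(r))+\tilde a^\top\dot g_0(h(r,v),\beta^0)=0
\]
for almost every $v$ under the law of $v_1$. By continuity, $\phi(B(r))=-\tilde a^\top\mu(r)$ for all admissible $r$. Lemma \ref{bm}(1) makes $\phi$ constant, and then (E.2) gives $(a,\tilde a)=0$.

Let $(a,l)$ be a null vector of $M_j$, where $a$ belongs to the direction. For $d\mathcal L_j$-almost every $r$, $(a^\top P_j^\top B(r),l)$ is a null vector of the positive semidefinite matrix $(Q(s_{ji},s_{ji'}))$. Since $Q(s_{j0},s_{j0})>0$, its first row shows that $a^\top P_j^\top B(r)$ is constant $d\mathcal L_j$-almost everywhere. So $a=0$ by Lemma \ref{bm}(2), and $l=0$ by (E.2).

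\emph{Brackets.} Append to $\xi_{nt}$ the constant entry $n^{-1/2}$. Let $S_n(r)$ and $H_n(r)$ be the resulting sums over $t\le nr$. Three kinds of submatrices of $H_n(r)$ converge, jointly with (C.3).

(a) The submatrix of the constant and diffuse entries converges to $\int_0^r(1,\Xi(B)^\top)^\top(1,\Xi(B)^\top)ds$. To see this, take an entry of $\Xi$ that comes from a score of link $j$ of order $\kappa$. Multiply it by a continuous cutoff that is zero for $|b^\top\omega_j^0|\le\eps$ and one for $|b^\top\omega_j^0|\ge2\eps$, and call the result $\Xi^\eps$. The sum of squared differences between the matching entry of $\xi_{nt}$ and $n^{-1/2}\Xi^\eps(x_t/\sqrt n)$ is $O_P(\eps^{2\kappa+1})+o_P(1)$. This follows from \eqref{first} where $|u_{jt}|\le2\eps\sqrt n$, and from Definition \ref{def}(i) elsewhere. Apply continuous mapping and let $\eps\to0$.

(b) By \eqref{ulln}, the submatrix of the constant and $\beta$ entries converges to the matrix with blocks $r$, $\int_0^r\mu$ and $\int_0^r\Sigma$.

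(c) The submatrix of block $j\ge1$ converges to $M_j$ with its integrals taken over $[0,r]$. For concentrated scores $s,\tilde s$ of orders $\kappa,\tilde\kappa$, apply Lemma \ref{occ} with
\[
K_n(u)=\frac{\sqrt n\,s(u)\tilde s(u)}{N_n(\kappa)N_n(\tilde\kappa)}\,I(|u|\le\sqrt n\log n).
\]
The cutoff is inactive w.p.a.1. If both orders are $-\infty$, the conditions of that lemma are clear. If both are $-1/2$, they follow from $\int_1^{\sqrt n\log n}du/u\sim\frac12\log n$ and $\int_{\delta\sqrt n}^{\sqrt n\log n}du/u=o(\log n)$. If the orders differ, then $\int|K_n|\to0$, by the Cauchy--Schwarz inequality outside a large fixed interval. In each case $\int K_n\to Q(s,\tilde s)$.

\emph{Passage to the limit.} The trace of $H_n(\cdot)$ has a continuous limit, and the increments of $H_n(\cdot)$ are positive semidefinite. So $H_n(\cdot)$ is tight with continuous limits. The process $S_n(\cdot)$ is a locally square integrable martingale with bracket $a_1H_n(\cdot)$. Such martingales are tight when the traces of their brackets are tight with continuous limits (Jacod and Shiryaev, 2003, Theorem VI.4.13). The limits of $S_n(\cdot)$ are continuous, because
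\[
\sum_t\E_{t-1}\|\psi(e_t)\xi_{nt}\|^4\le C\max_t\|\xi_{nt}\|^2\,\mathrm{tr}\,H_n\to_P0 .
\]

Take any subsequential joint limit $(S(\cdot),H(\cdot),B)$, with the filtration it generates. Stop $S_n$ just before $\mathrm{tr}\,H_n$ exceeds a level $K$, which is possible since $H_n$ is predictable. By Rosenthal's inequality the stopped martingales have bounded fourth moments. So the martingale property of the stopped $S_n$ and $S_nS_n^\top-a_1H_n$ passes to the limit, for all but countably many $K$. Thus $S$ is a continuous local martingale with bracket $a_1H$, and $U$ and $V$ are among its coordinates. By \eqref{bn} and the independence in (C.3), future increments of $B$ are independent of the past of $(S,H,B)$. Hence $B$ is a martingale in the same filtration.

\emph{Identification of the limit.} By (a), the diffuse part of $S$ minus $\int\Xi(B)dU$ has zero bracket, and so vanishes. With (b), this identifies block $0$ of $S(1)$ and $H(1)$ as $Z_0$ and $M_0$.

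By the Kunita--Watanabe inequality, continuous local martingales whose brackets are mutually singular are orthogonal. By (c) and Lemma \ref{bm}(3), the blocks $1,\dots,p$ of $S$ are therefore orthogonal to each other, to block $0$, and to $Y=(U,V,B)$. So $H(1)$, without the appended entry, equals $M$.

The last argument is the usual one for conditionally Gaussian martingales (see Jacod, 1997). Let $X$ be a fixed linear combination of the blocks $1,\dots,p$ of $S$. Its bracket $\langle X\rangle$ is a function of $B$. Let $\tau=1\wedge\inf\{r:\langle X\rangle_r\ge K\}$. The bracket of $Y$ is deterministic by (C.3). For a deterministic step function $a(\cdot)$, the processes
\[
\exp\Big(iX_{r\wedge\tau}+\tfrac12\langle X\rangle_{r\wedge\tau}\Big),\qquad\exp\Big(i\int_0^ra^\top dY+\tfrac12\int_0^ra^\top d\langle Y\rangle a\Big)
\]
are bounded orthogonal martingales, so their product has mean one. The terminal values of the second family span a dense subspace of $L^2(\sigma(Y))$. Hence $\E[\exp(iX_\tau+\langle X\rangle_\tau/2)|Y]=1$. Letting $K\to\infty$ gives $\E[e^{iX_1}|Y]=e^{-\langle X\rangle_1/2}$. Given $Y$, the blocks $j\ge1$ of $S(1)$ are thus independent $N(0,a_1M_j)$. This determines the limit along every subsequence.
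\end{proof}

\begin{lemma}\label{macro}
Let $\Delta_t^+=\Delta_{0t}+\sum_{j\ \mathrm{growing}}\Delta_{jt}$. Uniformly in $\vt\in\Theta$,
\[
\sqrt n\,D_n(\vt)\le O_P(1)\,\|\Delta^+(\vt)\|.
\]
\end{lemma}

\begin{proof}
We first note that the derivative of $F_\nu(\cdot,\vt)$ at $\vt^0$, along any nonzero tangent vector for the links of degree $\nu$, is a nonzero function. For $\nu>1/2$ it is a nontrivial combination of entries of $\Xi$, and (E.2) applies. For $\nu\le1/2$ the hyperplanes $b^\top\omega_j^0=0$ of these links are distinct by (D.3). A nonzero change in $\omega_j$ then makes the derivative unbounded near a generic point of the $j$th hyperplane. If no direction changes, (E.2) applies again.

Write $\Delta_{0t}=(\beta-\beta^0)^\top k(t/n,v_t,\beta)$, where $k(r,v,\beta)=\int_0^1\dot g_0(h(r,v),\beta^0+s(\beta-\beta^0))ds$. Use the Skorokhod representation, attaching the rest of the sample by conditioning. We may then suppose that, almost surely, $x_{[n\cdot]}/\sqrt n\to B$ uniformly and \eqref{ulln} holds for $k$ and $kk^\top$. Fix such an outcome at which Lemma \ref{bm} also holds. It suffices to rule out a subsequence $\vt^n$ with $D_n=D_n(\vt^n)>0$ and
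\begin{equation}\label{contra}
\|\Delta^+(\vt^n)\|/(\sqrt nD_n)\to0 .
\end{equation}

Along a further subsequence $\vt^n\to\vt^*$, and the vectors $(\beta^n-\beta^0)/D_n$ and $n^{\nu_j/2}(\vt_j^n-\vt_j^0)/D_n$ converge to limits $a$ and $l_j$, not all zero. For each degree $\nu$ consider
\[
D_n^{-1}\sum_{j:\nu_j=\nu}\big[g_j(\sqrt n\,b^\top\omega_j^n,\lambda_j^n)-g_j(\sqrt n\,b^\top\omega_j^0,\lambda_j^0)\big].
\]
By (D.2)(b) this converges to a function $\phi_\nu(b)$, homogeneous of degree $\nu$, uniformly on compact sets off the hyperplanes $b^\top\omega_j^0=0$ and $b^\top\omega_j^*=0$. There are two cases. If $\vt_j^*\ne\vt_j^0$ for some link of degree $\nu$, then $n^{\nu/2}/D_n$ has a finite limit $c_\nu$, and $\phi_\nu=c_\nu[F_\nu(\cdot,\vt^*)-F_\nu(\cdot,\vt^0)]$. Otherwise, integrating the scores shows that $\phi_\nu$ is the derivative of $F_\nu$ at $\vt^0$ along $(l_j)$. In either case, by (E.1) or the first paragraph, $\phi_\nu=0$ forces $l_j=0$ for all links of degree $\nu$.

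Put $\phi=\sum_\nu\phi_\nu$ and $\phi_0(r,v)=a^\top k(r,v,\beta^*)$. If $\beta^*=\beta^0$, then $\phi_0=a^\top\dot g_0(h(r,v),\beta^0)$. Otherwise $a=c_0(\beta^*-\beta^0)$ for some $c_0$, and $\phi_0=c_0[g_0(h(r,v),\beta^*)-g_0(h(r,v),\beta^0)]$.

Let $I$ be a closed interval of admissible times. Approximating $\phi(B(\cdot))$ by step functions and using \eqref{ulln}, we get
\[
\frac1{nD_n^2}\sum_{t/n\in I}\Delta_t^+(\vt^n)^2\to\int_I\E_v[\phi(B(r))+\phi_0(r,v)]^2dr,
\]
where $\E_v$ integrates $v$ under the law of $v_1$. By \eqref{contra} and continuity, the integrand vanishes at every admissible $r$. In particular $\phi(B(r))=-\E\phi_0(r,v_1)$, so $\phi$ is constant by Lemma \ref{bm}(1). The degrees are distinct and positive, so every $\phi_\nu$ vanishes and all $l_j=0$. Then $\phi_0(r,v_1)=0$ a.s.\ for a dense set of $r$, and hence for all $r$. Assumption E gives $a=0$, a contradiction.
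\end{proof}

\app{Proofs of the main results}

\noindent{\bf Proof of Theorem \ref{main}}. Steps 1--4 use only the inequality $L_n(\widehat\vt)\le L_n(\vt^0)+o_P(1)$. Put
\[
J(\vt)=\sum_t(\Delta_t^2\wedge|\Delta_t|),\qquad T(\vt)=1\vee\max_t|\Delta_t|,\qquad\Psi_t=1+|\psi(e_t-1)|+|\psi(e_t+1)| .
\]
Note that $\|\Delta\|^2\le TJ$ and $\sum_t\Delta_t^4\le T^3J$.

\emph{Step 1: a basic inequality.} Let
\[
\rho_t(s)=(1\vee|s|)\Big[\rho\Big(e_t-\frac s{1\vee|s|}\Big)-\rho(e_t)\Big].
\]
By convexity, $\rho(e_t-s)-\rho(e_t)\ge\rho_t(s)$, with equality for $|s|\le1$. Also $\rho_t(0)=0$, and $\rho_t$ is Lipschitz with constant $\Psi_t$. For $|s|\le1$ we have $\rho_t(s)=-\int_0^s\psi(e_t-u)du$. So (C.2) and the monotonicity of $\psi$ give, uniformly in $t$,
\begin{equation}\label{drift}
\E_{t-1}\rho_t(s)\ge c(s^2\wedge|s|)\ \text{ for all }s,\qquad\E_{t-1}\rho_t(s)=\tfrac12a_2s^2(1+o(1))\ \text{ as }s\to0.
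\end{equation}
Apply Lemma \ref{mart} to $X_t=\rho_t(\Delta_t(\vt))$, with $Y_t=C\Psi_t[(1+\|x_t\|)^C+G(v_t)]$. Each $\Delta_t(\vt)$ is $\F_{t-1}$-measurable and the bound is uniform in $\vt$, so
\begin{equation}\label{basic}
J(\widehat\vt)\le C\Big(\log n\sum_t\Delta_t(\widehat\vt)^2\Psi_t^2\Big)^{1/2}+o_P(1).
\end{equation}
Below, a function of $\vt$ written without its argument in Steps 1--4 is evaluated at $\widehat\vt$. By the Cauchy--Schwarz inequality, $\sum_t\Delta_t^2\Psi_t^2\le(T^3J)^{1/2}O_P(\sqrt n)$. Solving \eqref{basic} for $J$ gives
\begin{equation}\label{JT}
J=O_P(n^{1/3}\log n)\,T,\qquad\|\Delta\|^2=O_P(n^{1/3}\log n)\,T^2 .
\end{equation}

\emph{Step 2: the growing links.} Consider a growing link of degree $\nu$, and put $\delta=\|\widehat\vt_j-\vt_j^0\|$. Changing $\lambda_j$ alters its value by $O_P(n^{\nu/2})\delta$, uniformly in $t$. This follows from the bounds on the scores when $\widehat\lambda_j$ is near $\lambda_j^0$, and from $|g_j|\le C(1+|u|)^\nu$ otherwise. If $\nu\ge1$, changing $\omega_j$ has an effect of the same order. If $\nu<1$, then $g_j$ is uniformly $\nu$-H\"older in $u$, and the effect is $O_P(1)$ times
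\[
(\sqrt n\delta)^\nu=n^{\nu(1-\nu)/2}(n^{\nu/2}\delta)^\nu\le n^{1/8}(1+n^{\nu/2}\delta).
\]
Slow links contribute $O_P(\log n)$ to $T$, and $g_0$ contributes $O_P(n^{1/8})$. Hence $T=O_P(n^{1/8})(1+D_n)$, and \eqref{JT} gives $\|\Delta\|=O_P(n^{7/24}\log n)(1+D_n)$. By Lemma \ref{macro},
\begin{equation}\label{Dn}
D_n\le O_P(n^{-5/24}\log n)(1+D_n)+O_P(1)\sum_{j\ \mathrm{slow}}\max_t|\Delta_{jt}| .
\end{equation}
Thus $D_n=O_P(\log n)$. In particular $\widehat\vt_j\to_P\vt_j^0$ for growing $j$. Also $T=O_P(n^{1/8}\log n)$, and so
\begin{equation}\label{small}
J=O_P(n^{11/24}\log^2n)=o_P(\sqrt n).
\end{equation}

\emph{Step 3: the flat links.} Fix $\eps>0$ and take $R$ from Lemma \ref{ridge}. Choose $R_1$ with $P(\|\sum_{k<d_0}C_k\eta_k\|\le R_1)\ge1/2$. Take $m$ from Lemma \ref{dens}(2) for the radius $R+R_1$. For $t\ge m$ put
\[
X_t(\vt)=(\Delta_t(\vt)^2\wedge1)\,I(\|x_t-x_t^{(m)}\|\le R).
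\]
Condition on $\G_{t-m}$ and on $\eta_{t-d_0+1},\dots,\eta_t$. This fixes $x_t^{(m)}$ and $z_t$, so $\Delta_{0t}(\vt)$ becomes a constant. The vector $\sum_{k=d_0}^{m-1}C_k\eta_{t-k}$ is independent of the conditioning variables. On the event $\|\sum_{k<d_0}C_k\eta_{t-k}\|\le R_1$, the conditional density of $x_t-x_t^{(m)}$ is therefore bounded below on the ball of radius $R$. It follows that
\[
\E[X_t(\vt)|\G_{t-m}]\ge c\,\mathcal O_R(x_t^{(m)},\vt)\qquad\text{for all }\vt .
\]

Apply Lemma \ref{mart} on each residue class of $t$ modulo $m$, with the filtration $\G_t$ and $Y_t=C[(1+\|x_t^{(m)}\|)^C+G(v_t)]$. Since $X_t^2\le X_t$, it gives $\sum_t\E(X_t|\G_{t-m})\le2\sum_tX_t+C\log n$ for all $\vt$, w.p.a.1. By \eqref{small},
\[
\sum_{t=m}^n\mathcal O_R(x_t^{(m)},\widehat\vt)=o_P(\sqrt n).
\]
So $\mathcal O_R(x_t^{(m)},\widehat\vt)>1/R$ for only $o_P(\sqrt n)$ values of $t$.

Let $j$ be flat, and let $\mathcal X_j$ be the set in Lemma \ref{ridge} for $\widehat\vt$. Put $\zeta_t=(1,x_t^{(m)\top}P_j/\sqrt n)^\top$, so that $\max_t\|\zeta_t\|=O_P(1)$. Apply Lemma \ref{occ} with $K_n=I(|u|\le1)$ and delete the exceptional times. This gives
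\[
\Pi_{jn}:=\frac1{2\sqrt n}\sum_{t=m}^nI(x_t^{(m)}\in\mathcal X_j)\,\zeta_t\zeta_t^\top\to_D\Pi_j .
\]
A maximum of squares is at least their average. So $\mathcal X_j$ is $(\eps,n)$-spread whenever $\lambda_{\min}(\Pi_{jn})>\eps^2(\Pi_{jn})_{11}$. Lemma \ref{ridge} now yields
\[
\limsup_nP\Big(\sum_{j\ \mathrm{flat}}\big(\sqrt n\|\widehat\omega_j-\omega_j^0\|+\|\widehat\lambda_j-\lambda_j^0\|\big)>\eps\Big)\le\sum_{j\ \mathrm{flat}}P\big(\lambda_{\min}(\Pi_j)\le\eps^2\mathcal L_j(1)\big).
\]
The right side does not depend on $R$ or $m$, and it tends to zero with $\eps$ by Lemma \ref{bm}(2). The left side is nonincreasing in $\eps$, so it is zero for every $\eps$.

For slow links, (D.2)(a) now gives $\max_t|\Delta_{jt}|=o_P(1)$, and then \eqref{Dn} gives $D_n=o_P(1)$. Every link that is not flat has $\nu_j\ge1$. We conclude that $d_n(\widehat\vt)=o_P(1)$, which includes consistency.

\emph{Step 4: the rates up to a logarithm.} Choose $\delta_n\to0$, $\delta_n\ge n^{-1/2}$, with $d_n(\widehat\vt)\le\delta_n$ w.p.a.1. Write $\widehat\alpha=\alpha(\widehat\vt)$. Lemmas \ref{lin} and \ref{joint}, with Lenglart's inequality, give
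\begin{gather*}
\|\widehat\alpha\|\le O_P(1)\|\Delta\|,\qquad T\le1+O_P(n^{-1/4})\|\widehat\alpha\|,\\
\sum_t\Delta_t^2\Psi_t^2\le\|\widehat\alpha\|^2\sum_t(\|\xi_{nt}\|+r_{nt})^2\Psi_t^2=O_P(1)\|\widehat\alpha\|^2 .
\end{gather*}
Combining $\|\Delta\|^2\le TJ$ with \eqref{basic}, we obtain
\[
\|\widehat\alpha\|^2\le O_P(1)\big(1+n^{-1/4}\|\widehat\alpha\|\big)\big(1+\|\widehat\alpha\|\sqrt{\log n}\big).
\]
Hence $\|\widehat\alpha\|=O_P(\sqrt{\log n})$.

\emph{Step 5: the quadratic expansion.} Let $\Theta_n$ be the set of $\vt\in\Theta$ with $\|\alpha(\vt)\|\le\log n$ and $\omega_j^\top\omega_j^0>0$ for all $j$. It contains $\widehat\vt$ w.p.a.1. On $\Theta_n$, Lemma \ref{lin} applies with $\delta_n=Cn^{-1/4}\log n$. So $\sum_tr_{nt}^2=O_P(n^{-c})$, and w.p.a.1 $|\Delta_t(\vt)|\le\eps_n:=n^{-1/5}$ for all $t$ and all $\vt\in\Theta_n$.

Put $\chi_t=\psi(e_t+\eps_n)-\psi(e_t-\eps_n)\ge0$. By H\"older's inequality and (C.2),
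\begin{equation}\label{chi}
\E_{t-1}\chi_t^2\le(\E_{t-1}\chi_t)^{2/3}(\E_{t-1}\chi_t^4)^{1/3}\le C\eps_n^{2/3}.
\end{equation}
Let $X_t(\vt)=\rho_t(\Delta_t(\vt))+\psi(e_t)\alpha(\vt)^\top\xi_{nt}$. Whenever the above $\F_{t-1}$-measurable bounds on $\Delta_t$ hold,
\[
|X_t(\vt)|\le\big[(\|\xi_{nt}\|+r_{nt})\chi_t+r_{nt}|\psi(e_t)|\big]\log n .
\]
By \eqref{chi} and Lenglart's inequality, the quantity $W$ of Lemma \ref{mart} satisfies $\sup_{\Theta_n}W=O_P(n^{-c})$. That lemma applies, since $\alpha(\cdot)$ has a Lipschitz constant of polynomial size. It gives $\sum_t(X_t-\E_{t-1}X_t)=o_P(1)$ uniformly on $\Theta_n$. Now $\E_{t-1}X_t=\E_{t-1}\rho_t(\Delta_t)$. So \eqref{drift} and Lemma \ref{lin} yield, uniformly on $\Theta_n$ and with $\alpha=\alpha(\vt)$,
\begin{equation}\label{quad}
L_n(\vt)-L_n(\vt^0)=-\alpha^\top S_n+\tfrac12a_2\,\alpha^\top H_n\alpha+o_P(1+\|\alpha\|^2).
\end{equation}

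By Lemma \ref{joint}, $S_n$ and $H_n^{-1}$ are $O_P(1)$, so \eqref{quad} gives $\widehat\alpha=O_P(1)$. W.p.a.1 the point $\alpha^*=(a_2H_n)^{-1}S_n$ equals $\alpha(\vt)$ for some $\vt\in\Theta_n$. Comparing the two values of $L_n$ by \eqref{est} and \eqref{quad} gives $(\widehat\alpha-\alpha^*)^\top H_n(\widehat\alpha-\alpha^*)=o_P(1)$. This proves the expansion in \eqref{lim}. The limit and the positive definiteness follow from Lemma \ref{joint}. $\Box$

\medskip\noindent{\bf Proof of Corollary \ref{rates}}. The scores are $s_{j0}=\lambda\dot g(\lambda u)$ and $s_{j1}=u\dot g(\lambda u)$, and $|\dot g(u)|\le C(1+|u|)^\kappa$. In Definition \ref{def}(ii), the argument of $\dot g$ moves by at most $C\delta(1+|u|)$. So $\dot g$ changes by at most $C\delta(1+|u|)^\kappa$, except on a bounded set of $u$ of measure $O(\delta)$ where a kink may be crossed. That set is absorbed in $k_\delta$. Hence the orders of the two scores are $\kappa$ and $\kappa+1$, with any value below $-1/2$ replaced by $-\infty$. The table lists $N_n(\kappa_{j1})$ and $\sqrt nN_n(\kappa_{j0})$.

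If $\kappa\le-1$, then $|g(u)|\le C\log(2+|u|)$ and $|s_{j0}|\le C/(1+|u|)$ for $\lambda\in[0,K]$, so the link is slow. If $\kappa>-1$, put $\nu=\kappa+1$. Then $|s_{j0}|\le C(1+|u|)^\kappa$ for $\lambda\in[0,K]$. Integration gives constants $c^\pm$, not both zero, with $|g(u)-c^\pm|u|^\nu|\le\eps|u|^\nu+C_\eps$ for each $\eps>0$. So (D.2)(b) holds with $\gamma_j^\pm(\lambda)=c^\pm\lambda^\nu$.

For the last assertion, the class of DGPT consists of $C^2$ functions for which, among others, $\dot g$, $u\dot g$, $\ddot g$ and $u\ddot g$ are integrable. Let $k(u)$ denote $\dot g(u)$ or $u\dot g(u)$. Then $k$ is bounded and integrable, and the extra condition gives $\int(1+|u|)|\dot k(u)|du<\infty$. By Fubini's theorem, the oscillation of $k$ over a window of radius $C\delta(1+|u|)$ around $\lambda^0u$ has integral $O(\delta)$. It is also bounded, so both scores are regular of order $-\infty$. Finally $g$ is bounded and $|s_{j0}|\le C/(1+|u|)$, so the link is slow. $\Box$

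\medskip\noindent{\bf Proof of Corollary \ref{test}}. By Step 5, $\max_t|\widehat e_t-e_t|\le\eps_n$ w.p.a.1. Then $|\psi(\widehat e_t)-\psi(e_t)|\le\chi_t$, and $n^{-1}\sum_t\chi_t^2=o_P(1)$ by \eqref{chi}. Since $n^{-1}\sum_t\psi^2(e_t)\to_Pa_1$ by (C.2), we have $\widehat a_1\to_Pa_1$.

By monotonicity, $\widehat a_2$ lies w.p.a.1 between the two values of $(2nb_n)^{-1}\sum_t[\psi(e_t+b)-\psi(e_t-b)]$ at $b=b_n\pm\eps_n$. For each of them the sum of conditional means tends to $a_2$, because $\eps_n/b_n\to0$. The martingale part has variance $O(n^{-1}b_n^{-2})=o(1)$. So $\widehat a_2\to_Pa_2$.

Since $\vt^0\in\Theta_0$, Steps 1--4 apply to the restricted minimizer. By \eqref{quad}, its value of $\alpha$ is $O_P(1)$. Near $\vt^0$ the restrictions set $k$ entries of $\alpha$ to zero. Let $I$ index these entries. Minimizing \eqref{quad} with and without the restrictions gives
\[
2a_2\Big(\min_{\Theta_0}L_n-\min_\Theta L_n\Big)=(H_n^{-1}S_n)_I^\top\big[(H_n^{-1})_{II}\big]^{-1}(H_n^{-1}S_n)_I+o_P(1).
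\]
The entries in $I$ lie in the blocks $j\ge1$. By Lemma \ref{joint}, $(M^{-1}Z)_I$ is $N(0,a_1(M^{-1})_{II})$ given $(U,V,B)$. The right side therefore converges in distribution to $a_1\chi_k^2$. $\Box$

\end{document}
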